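# Self-consistent policy prediction: a decision theoretic derivation of causal diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

An econometric model turns a distribution of finite-valued variables into preferences over interventions and bets. We study expected utility models that do so for every strictly positive distribution, on ranges of every finite size. We assume that they respect the data, ignore the names of values, and rule out no state compatible with an intervention. We impose three axioms: a model that is fed its own prediction for a randomized policy keeps its conclusions, and two kinds of irrelevant detail can be erased from the data. None mentions a graph, acyclicity, or conditional independence. The axioms hold if, and only if, the model computes the do-probabilities of one acyclic causal diagram, possibly with hidden confounders, from an explicit finite list. The diagram is unique and does not depend on the data. The truncated product and front-door formulas are among the solutions.

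KEYWORDS: causality, representation theorem, intervention preferences, hidden confounding, identification

JEL CLASSIFICATION: C18, D80, D81

## 1 Introduction

Dana evaluates a training program. In her data half of the workers take the training. Of these, 70% find a job, against 50% of the others. She wants a rule that turns any such table into predictions about policies.

Her first rule is cautious: it treats half of any observed gap as a real effect. It predicts that if training were assigned by lottery, employment would be 65% among the trained and 55% among the rest. Suppose the lottery is run and this is exactly what happens. Given the new table, the rule halves the gap again, and now predicts 62.5% and 57.5% for the same lottery. It abandons a prediction on being shown that the prediction was right.

Her second rule treats forcing an event like observing it. It predicts that a lottery which trains half of the workers reproduces the original table. Given that table, it then says that guaranteeing everyone a job would raise the trained share to 7/12. But the lottery fixes that share at 1/2.

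We rejected both rules without any opinion about what causes what. This paper determines how far such reasoning goes. We ask which rules never contradict their own predictions and are insensitive to irrelevant details in the coding of the data. Among rules that apply to all strictly positive distributions on finite ranges, and under the background conditions of Assumption 1, the answer is complete. Every such rule orders the variables, divides them into classes that share a hidden cause, and applies Pearl's do-operator to the resulting diagram.

The question comes from Schenone [15], who defines causality through preferences over interventions and bets. His decision maker (DM) is an econometric model, and its beliefs are the probability laws fed into it. He obtains a causal diagram from three kinds of condition: the state space omits no confounder, causation has no cycles, and causes have the conditional independence properties of parents in a graph. A further axiom yields do-probabilities, and with them the conclusion that intervention beliefs are a function of observational beliefs.

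We start from that conclusion. Our primitive is richer than his, since we consider the DM's preferences at every law and not just at one. In exchange, acyclicity and the invariance of mechanisms are derived, and the state space need not be complete. Hidden confounders appear in the representation although nothing in the model refers to them.

Section 2 illustrates the result. Sections 3 to 6 give the model, the definition of cause, the axioms and the representation. Section 7 states the theorems, and Section 8 discusses earlier work. Proofs are in Appendix A.

## 2 Dana's options

With two variables, training $t$ and employment $e$, three rules survive.

- Forcing $t$ is treated as observing it, and forcing $e$ changes nothing else. This is the diagram $t\to e$.
- The same holds with the roles exchanged. This is $e\to t$.
- Neither policy changes anything else. This is $t\leftrightarrow e$, which attributes all correlation to a hidden cause.

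Dana cannot average these rules, nor let the table choose among them.

Now add a third variable, skill $s$. Exactly nineteen rules survive. Six are the truncated products, one for each ordering of the variables. One says that no policy has any effect on other variables. In the remaining twelve, one pair shares a hidden cause. For example, one of them predicts that forcing $t$ gives $(s,e)$ the probability

$$\mu(s\mid t)\sum_{t'}\mu(t')\,\mu(e\mid t',s),$$

where $\mu$ is the observed distribution. This is the front-door formula [11]. It is usually derived from a story about an unobserved trait that affects training and employment but not skill. Here it is one of the few solutions of a consistency requirement.

## 3 Model and notation

### 3.1 General notation

The variables are $N=\{1,\dots,n\}$. A *law* is a strictly positive probability distribution $\mu$ on a product $X=\prod_iX_i$ of nonempty finite sets. We call $X_i$ the *range* of $i$. Different laws may have different ranges, and a variable is *constant* if its range has one point. We write $x_S$ for the coordinates of $x$ in $S$, $x_{-S}$ for the others, and $\mu(x_S)$ for marginal probabilities. Braces around small sets are omitted.

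A *recoding* of variable $j$ is an onto map $\pi:X_j\to X_j'$. It acts on states through coordinate $j$, and $\pi\mu$ is the image of $\mu$. A bijective recoding is a *relabeling*.

### 3.2 Model description

As in [15], a *policy* $p$ has a component $p_i\in X_i\cup\{\varnothing\}$ for each variable. It sets $i$ to $p_i$, or leaves $i$ free if $p_i=\varnothing$. A recoding acts on policies by recoding the value that is set.

A *randomized policy* $\sigma$ draws the components independently, from lotteries $\sigma_i$ on $X_i\cup\{\varnothing\}$. The composition $p\circ\sigma$ uses $p_i$ where $p_i\ne\varnothing$, and $\sigma_i$ elsewhere. An *act* is a function $f:X\to\mathbb R$.

A DM assigns to **every** law $\mu$ a preference over pairs $(\sigma,f)$.

**Assumption 1.**

i. *There are a continuous, strictly increasing $u$, common to all laws, and beliefs $\mu_p\in\Delta(X)$ such that the preference at $\mu$ is represented by $\sum_x\mu_\sigma(x)u(f(x))$, where $\mu_\sigma=\sum_p\sigma(p)\mu_p$.*

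ii. *The support of $\mu_p$ is the set of states that agree with $p$.*

iii. *If $p$ leaves every variable free, then $\mu_p=\mu$. Setting a constant variable gives the same beliefs as leaving it free.*

iv. *If $\pi$ is a relabeling, then $(\pi\mu)_{\pi p}=\pi(\mu_p)$.*

Item iv concerns the names of values. The DM may treat different variables differently. We do not assume that beliefs are continuous in $\mu$.

By item ii the support of $\mu_\sigma$ is a product, so $\mu_\sigma$ is itself a law and can be fed to the DM. Let $V_\mu(\sigma,f)$ be the certainty equivalent of $(\sigma,f)$ at $\mu$. Let $Q_\mu[S](x)$ be the probability of state $x$ under the policy that leaves $S$ free and sets the other variables to $x_{-S}$. The functions $Q_\mu[S]$ describe all of the DM's beliefs at $\mu$.

## 4 Definition of causal effect

We use the ceteris paribus test of [15]: hold every other variable fixed, and see whether moving one variable changes beliefs about another.

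**Definition 1.** *Variable $i$ causes $j\neq i$ at $\mu$ if $Q_\mu[j](x)$ depends on $x_i$. The DM's* causal graph *has an arrow $i\to j$ if $i$ causes $j$ at some law. It has a link $i\leftrightarrow j$ if neither $i\to j$ nor $j\to i$.*

This graph could in principle have cycles, including both $i\to j$ and $j\to i$.

**Definition 2.** *Two values of $j$ are* equivalent *at $\mu$ if setting $j$ alone to either one gives the same belief about the remaining variables. Variable $j$ is* inert *at $\mu$ if all of its values are equivalent.*

## 5 Axioms

**Axiom 1** (Self-consistency). *For every law $\mu$, randomized policy $\sigma$, act $f$, and policy $p$ available at $\mu_\sigma$,*
$$V_{\mu_\sigma}(p,f)=V_\mu(p\circ\sigma,f).$$

Suppose $\sigma$ is in force and the world behaves as predicted. The DM can evaluate a further policy $p$ from the old data or from the new. Axiom 1 asks for the same answer:
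$$(\mu_\sigma)_p=\mu_{p\circ\sigma}.\tag{1}$$

The DM sees only the distribution and is not told that $\sigma$ took place. This is the usual situation in identification. If an identifying assumption covers all laws, and remains true when some units are assigned by lottery, then the formulas it produces satisfy (1).

**Axiom 2** (Equivalent values). *If a recoding $\pi$ merges only values that are equivalent at $\mu$, then for every policy $p$ and every act $f$ on the recoded states,*
$$V_{\pi\mu}(\pi p,f)=V_\mu(p,f\circ\pi).$$

If Dana concludes that morning and evening courses have identical effects, she can stop recording which one a worker took. In terms of beliefs,
$$(\pi\mu)_{\pi p}=\pi(\mu_p).\tag{2}$$

**Axiom 3** (Losing outcomes). *Suppose $p$ leaves $j$ free, and $\pi$ is a recoding of $j$ that does not merge $x_j$ with another value. Then*
$$V_{\pi\mu}(p,\mathbb 1_{\pi x})=V_\mu(p,\mathbb 1_x).$$

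Consider a bet on a complete description of a worker, which includes that he is a welder. The bet loses whether he is a cook or a driver. Axiom 3 says that its value does not depend on whether the data separate cooks from drivers:
$$(\pi\mu)_p(\pi x)=\mu_p(x).\tag{3}$$

This applies only to bets on a single state. A bet on employment alone may well depend on how finely a confounder is recorded.

## 6 Representation

**Definition 3.** *A* full diagram *consists of a partition of $N$ into classes, a link $\leftrightarrow$ between any two variables in the same class, and one arrow between any two variables in different classes, with no directed cycle. A linear order $<$ on $N$ is* compatible *with it if $i\to j$ implies $i<j$.*

Given a compatible order and a law $\mu$, the *factor* of class $C$ is
$$q_C(x)=\prod_{i\in C}\mu(x_i\mid x_{<i}).$$

**Definition 4.** *A full diagram* represents *the DM if there is a compatible order such that, for every law $\mu$ and every $S\subseteq N$,*
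$$Q_\mu[S](x)=\prod_C\ \sum_{z\in X_{C\setminus S}}q_C\big(z,\,x_{-(C\setminus S)}\big).\tag{4}$$

A variable that is set is summed out of the factor of its own class, and enters the other factors at its set value. This is the formula of Tian and Pearl [19]. When all classes are singletons it is the truncated product
$$Q_\mu[S](x)=\prod_{i\in S}\mu(x_i\mid x_{<i}).\tag{5}$$

The next fact explains why the links stand for hidden causes. Write $Pa(i)=\{k:k\to i\}$.

**Proposition 1.** *For every full diagram and every law there are independent hidden variables $U_C$, one for each class, and equations $x_i=h_i(x_{Pa(i)},U_C)$ for $i\in C$, whose do-probabilities are given by (4).*

## 7 Results

**Theorem 1.** *Let the DM satisfy Assumption 1. The following are equivalent:*

i. *Axioms 1, 2 and 3 hold.*

ii. *Some full diagram represents the DM.*

*The representing diagram is unique and equals the DM's causal graph. Formula (4) holds for every order compatible with it.*

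The theorem makes three assertions. The revealed causal relation has no cycles. The relation "neither variable ever causes the other" is transitive, so it divides the variables into classes. Finally, these pairwise judgments determine every belief under every policy.

The list of solutions has an independent meaning. Tian and Pearl [19] show that, in an acyclic diagram with hidden confounders, the effect of a variable on all the others is identified exactly when no path of links joins it to one of its children. A diagram with this property at every variable is a subgraph of a full diagram: take the components of its links as classes, and add arrows along a topological order. Full diagrams are therefore the maximal diagrams in which every policy is identified. Theorem 1 reaches the same list without supposing that the world has a diagram.

### 7.1 What the data cannot decide

**Corollary 1.** *Under Assumption 1 and Axioms 1–3:*

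i. *If $i$ causes $j$ at some law, then $j$ causes $i$ at no law.*

ii. *All of the DM's beliefs are determined by her beliefs at $\binom n2$ laws: one correlated two-by-two table for each pair, with the other variables constant.*

iii. *If she treats one variable as a cause of the other in each of these tables, then her beliefs are given by (5), for a unique order.*

Indeed, each table reveals which of the three possible edges joins its pair.

Item i gives a precise form to Cartwright's maxim "no causes in, no causes out" [4]. A procedure that reads the direction of causation from the data must give up an axiom or a part of our setting. For example, it may use the numerical labels of values, or apply only to some laws.

Item iii is the case of a complete state space, studied in [15]. Sparse graphs are covered. At a given law, the causes of $i$ are those predecessors on which $\mu(x_i\mid x_{<i})$ depends, and (5) gives the do-probabilities of that smaller graph.

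### 7.2 The role of each axiom

Conditioning satisfies everything except Axiom 1. With two variables, consider the DM who uses $1\to2$ when $|X_1|=2$ and $1\leftrightarrow2$ otherwise. She satisfies everything except Axiom 2.

Axiom 3 is the most debatable, and in two cases continuity can replace it. Call the DM *continuous* if $\mu\mapsto\mu_p$ is continuous for each choice of ranges and policy.

**Theorem 2.** *Let a continuous DM satisfy Assumption 1 and Axioms 1 and 2.*

i. *If $n=2$, then a full diagram represents her.*

ii. *For any $n$, if the relation $\to$ is a linear order, then her beliefs are given by (5) for that order.*

We do not know whether continuity can replace Axiom 3 in general. Our results also do not cover DMs who handle only a restricted family of laws, or who report bounds instead of probabilities.

## 8 Literature review

In decision theory, the closest paper is Schenone [15], from which we take the policies, the test for causation, and the reading of the DM as an econometric model. Halpern and Piermont [8] derive a structural model from preferences over conditional interventions. Both papers study a single preference and have an axiom that excludes cycles. Dawid [6] expresses causal assumptions as invariances across decision regimes. Spiegler [17] studies a DM who fits a given graph to data generated by her own behavior, and asks when her conclusions are unaffected by that behavior. Axiom 1 imposes a related invariance without a graph.

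In statistics, the formulas in our representation are known. The truncated product is the g-formula of Robins [12], the front-door formula is due to Pearl [11], and (4) is due to Tian and Pearl [19]. Our proof that (4) satisfies the axioms rests on their factorization. The new direction is the converse. The completeness theorems for the do-calculus [9, 16] start from a diagram and find the effects that it identifies, whereas Theorem 1 derives the diagram.

Another line of work characterizes when a given family of interventional distributions comes from a causal model, with hidden variables [18] or without them [3]. Park et al. [10] give axioms for interventions that are deliberately weak enough to admit cycles. These papers do not study maps from observational laws to interventional ones. Faller et al. [7] use consistency across subsets of variables to test causal discovery algorithms.

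Axiom 2 is in the spirit of causal coarsening and abstraction [5, 13]. Axiom 3, and the use of an unrestricted domain, follow the pattern of Arrow [2]. The linearity argument in Lemma 3 is the one that characterizes linear opinion pools [1]. The idea of tracking the value a variable would have taken, used in Proposition 1, is standard; see [14].

## A Proofs

### A.1 Full diagrams satisfy the axioms

Fix a full diagram and number the variables along a compatible order. For $C\subseteq N$ and a function $g$ on $X$, let $g^k$ be the sum of $g$ over the coordinates $i\in C$ with $i>k$. Call a positive $g$ a *$C$-kernel* if each $g^k$ depends only on $x_{\le k}$ and $g^0=1$.

A product $\prod_{i\in C}g_i(x_i\mid x_{<i})$ of positive conditional distributions is a $C$-kernel. Conversely, a $C$-kernel is such a product in exactly one way, with $g_i=g^i/g^{i-1}$. Hence:

**(K)** If a law is a product of $C$-kernels, one for each class, then these kernels are its factors $q_C$.

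**Lemma 1.** *The beliefs (4) satisfy Assumption 1 and Axioms 1–3.*

*Proof.* Define
$$(R_i^\sigma g)(x)=\sigma_i(\varnothing)g(x)+\sigma_i(x_i)\sum_{v\in X_i}g(v,x_{-i}),$$
and let $R_C^\sigma$ be the composition of these commuting operators over $i\in C$. Averaging (4) over policies gives $\mu_\sigma=\prod_CR_C^\sigma q_C$.

For $i\in C$, we have $(R_i^\sigma g)^k=g^k$ if $k<i$, and $(R_i^\sigma g)^k=R_i^\sigma g^k$ if $k\ge i$. So $R_C^\sigma q_C$ is a $C$-kernel on the ranges that $\sigma$ allows. In particular $\mu_\sigma$ is a law with the required support. The rest of Assumption 1 is immediate from (4).

By (K), the factors of $\mu_\sigma$ are the $R_C^\sigma q_C$. Since $R_i^pR_i^\sigma=R_i^{p\circ\sigma}$, Axiom 1 holds.

Let $v,v'$ be equivalent values of $j\in C_0$. By (4), the product $\prod_{i\notin C_0}\mu(x_i\mid x_{<i})$ is the same at $x_j=v$ and at $x_j=v'$. It is an $(N\setminus C_0)$-kernel, so its terms are ratios of its sums over variables other than $j$. Thus each $q_C$ with $C\ne C_0$ is the same at $v$ and $v'$. If $\pi$ merges only equivalent values, (K) shows that the factors of $\pi\mu$ are these $q_C$, together with the sum of $q_{C_0}$ over the fibers of $\pi$. Substituting in (4) gives Axiom 2.

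If $j\in S$, then (4) involves only probabilities of events that either fix $j$ at $x_j$ or do not mention $j$. This gives Axiom 3. ∎

*Proof of Proposition 1.* Take independent uniform $\varepsilon_i$, and functions such that $g_i(x_{<i},\varepsilon_i)$ has distribution $\mu(\cdot\mid x_{<i})$. Put $U_C=(\varepsilon_i)_{i\in C}$. For $i\in C$, define recursively $h_i(x_{Pa(i)},U_C)=g_i(z,\varepsilon_i)$. Here $z_k=x_k$ for $k<i$ outside $C$, and $z_k=h_k(x_{Pa(k)},U_C)$ for $k<i$ in $C$. This is well defined because $Pa(k)\subseteq Pa(i)$ for such $k\in C$.

For fixed $x_{-C}$, the vector $(h_i)_{i\in C}$ has distribution $q_C(\cdot,x_{-C})$. The probability that the equations in $C\cap S$ hold at $x$ is therefore the sum in (4). Independence across classes gives the product. ∎

### A.2 Two tools

From here on the DM satisfies Assumption 1 and Axioms 1–3, except in Section A.5. Lemmas 2 and 3 do not use Axiom 3.

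To *split* a variable is to attach to its value a uniformly distributed tag that is independent of everything else.

**Lemma 2.** *Let $\hat\mu$ come from $\mu$ by splitting $j$, and let $\pi$ erase the tag. Then $\pi(\hat\mu_p)=\mu_{\pi p}$. If $p$ leaves $j$ free, the tag is uniform and independent under $\hat\mu_p$.*

*Proof.* Permuting the tags is a relabeling that fixes $\hat\mu$. This proves the second claim. It also shows that values differing only in their tag are equivalent, so (2) gives the first claim. ∎

Thus the beliefs at $\mu$ and at $\hat\mu$ determine each other. By Lemma 1, formula (4) holds at one of these laws if it holds at the other.

**Lemma 3.** *Fix $j$ and a law $m$ of the other variables. For laws $\mu$ with marginal $m$, and $v\in X_j$, let $r_v\in\mathbb R^{X_{-j}}$ be the vector $\mu(v\mid\cdot)$. Suppose $\phi(\mu,v)$ is bounded and is unchanged by recodings of $j$ that do not merge $v$ with another value.*

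a. *If $\sum_v\phi(\mu,v)=c$ for all such $\mu$, then $\phi(\mu,v)=\langle\ell,r_v\rangle$ for a unique $\ell$. The entries of $\ell$ sum to $c$, and are nonnegative if $\phi\geq0$.*

b. *If $\phi(\mu,v)$ does not depend on $v$, then it is the same for all such $\mu$ with $|X_j|\ge2$.*

*Proof.* When $|X_j|\geq2$, merging the other values shows that $\phi(\mu,v)=F(r_v)$, for a function $F$ on the open unit cube. Take positive vectors $r,r'$ with $r+r'<1$ in every coordinate. There is a law with the three vectors $r$, $r'$, $1-r-r'$, and another with the two vectors $r+r'$, $1-r-r'$.

In case a, comparing these laws gives $F(r+r')=F(r)+F(r')$. So $F$ extends to an additive function on $\mathbb R^{X_{-j}}$. It is bounded on an open set, and hence linear. The remaining claims, including the case $|X_j|=1$, follow.

In case b, the first law gives $F(r)=F(r')$. Any two vectors can both be paired in this way with a small third vector, so $F$ is constant. ∎

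Because $\ell$ is unique, it inherits the symmetries that Assumption 1(iv) imposes on $\phi$.

### A.3 Two variables

**Lemma 4.** *If $n=2$, the DM is represented by $1\to2$, by $2\to1$, or by $1\leftrightarrow2$.*

*Proof.* Fix $X_1$ with $M\ge2$ points, and let $m$ be the marginal of variable 1. By Axiom 3 and Lemma 3a, there is a stochastic matrix $\Lambda^m$ with $Q[2](\cdot,v)=\Lambda^mr_v$.

With probability $\epsilon$, set variable 1 according to a positive distribution $s$. The new marginal is $m'=(1-\epsilon)m+\epsilon s$, and by (1) the function $Q[2]$ does not change. Hence
$$\Lambda^{m'}\left(\frac{(1-\epsilon)\,m\,r+\epsilon\,s\,\Lambda^mr}{m'}\right)=\Lambda^mr,\tag{6}$$
where vectors are multiplied and divided coordinatewise. This holds for $r$ in the open cube, and so for every $r$.

Taking $\epsilon=1$ gives $\Lambda^s\Lambda^m=\Lambda^m$ for all $s$ and $m$. So these matrices are idempotent and have a common image. At the uniform distribution the matrix commutes with all permutations. It is therefore the identity or the averaging matrix.

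In the first case every $\Lambda^m$ is the identity, and setting variable 1 is conditioning.

In the second case all rows of $\Lambda^m$ equal one probability vector $\lambda^m$. Any $m'$ can be reached from uniform $m$ with some $\epsilon<1$. Then (6) gives $\langle\lambda^{m'}/m',r\rangle=0$ whenever the entries of $r$ sum to zero. Hence $\lambda^{m'}=m'$, and setting variable 1 leaves variable 2 with its marginal.

Splitting takes range sizes $M$ and $M'$ to the common size $MM'$. By Lemma 2, the same case therefore occurs for all sizes. The same dichotomy holds for variable 2.

Finally, suppose both variables are treated by conditioning. Take a correlated $\mu$, and set variable 1 at random according to its own marginal. This reproduces $\mu$. By (1), setting variable 2 then leaves variable 1 with its marginal, which is not conditioning. ∎

### A.4 The induction

Let $G$ be the DM's causal graph, and let $G_S$ be its restriction to $S$. If $p$ sets the variables outside $S$, then (1) gives $Q_{\mu_p}[R]=Q_\mu[R]$ for $R\subseteq S$, on the states that agree with $p$. In particular, every arrow is witnessed by a law at which the other variables are constant. Restricting the DM to laws that are constant outside $S$ thus gives a DM on $S$ who satisfies the axioms and has graph $G_S$.

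Let $n\ge3$ and assume the following.

**(H)** For every $S\subsetneq N$, the graph $G_S$ is a full diagram, and (4) holds for every compatible order at all laws that are constant outside $S$.

A *sink* is a variable with no outgoing arrow. It can be placed last in a compatible order. Applying (H) to $\mu_p$ gives two facts, valid at every law $\mu$ and for every $S\subsetneq N$.

**(P1)** $Q[S]=\prod_CQ[C]$, where $C$ ranges over the classes of $G_S$.

**(P2)** If $j$ is a sink of $G_S$, then $Q[S\setminus j]=\sum_{x_j}Q[S]$.

**Lemma 5.** *A sink of $G$ is inert at every law.*

*Proof.* Let $j$ be a sink and $W=N\setminus j$. We must show that $Q[W]$ does not depend on $x_j$. By (P2), this is true of $Q[S]$ for every $S\subsetneq W$. If $G_W$ has more than one class, (P1) finishes the proof.

Suppose $W$ is a single class. By (P2), the functions $Q[S]$ with $S\subseteq W$ are the marginals of $Q[W]$. Fix $i\in W$ and write states as $(x_i,z,w)$, where $z\in X_j$. For fixed $w$ and distinct $v,v'\in X_j$, put
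$$\psi(\mu,x_i)=Q[W](x_i,v,w)-Q[W](x_i,v',w).$$
Then $\sum_{x_i}\psi=0$. Moreover $|\psi|\le Q[i]$, and $Q[i]$ depends on neither $z$ nor $w$.

Fix a marginal for $(z,w)$ under which $z$ is uniform and independent of $w$. For laws with this marginal, Axiom 3 and Lemma 3a give
$$\psi=\langle\ell,r_{x_i}\rangle,\qquad Q[i]=\langle\lambda,r_{x_i}\rangle.$$
Here $\lambda$ is a probability vector, and $|\ell|\le\lambda$ entrywise. Permuting $X_j$ leaves $\lambda$ unchanged, so $\lambda$ gives each $z$ total weight $1/|X_j|$. Exchanging $v$ and $v'$ changes the sign of $\ell$, so $\ell$ vanishes when $z\notin\{v,v'\}$. Therefore $|\psi|\le2/|X_j|$.

Now take any law and set $j$ uniformly at random. By (1), this does not change $\psi$. The new law is of the kind just considered, because $Q[W\setminus i]$ does not depend on $z$. Splitting $j$ preserves this property and, by Lemma 2, preserves $\psi$. It also makes $|X_j|$ as large as we wish. So $\psi=0$. ∎

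**Lemma 6.** *$G$ is a full diagram.*

*Proof.* By Lemma 4, each pair has exactly one edge. We show that links are transitive and that there is no directed cycle.

*Transitivity.* By (H), a failure requires $n=3$ and, after renaming, $1\to2$, $1\leftrightarrow3$, $2\leftrightarrow3$. By Lemma 5, variables 2 and 3 are always inert.

Take a correlated law $m$ of variables 1 and 2, in which variable 1 is a fair coin. Split variable 2 with a tag $t\in\{\pm1\}$, and call the result $\hat m$. Consider laws $\hat m(a)\kappa(y\mid a)$, where $y$ is variable 3, and fix a value $x_1$. Collapsing variable 3 by (2) shows that $\sum_yQ[23](x_1,b,y)=\hat m(b\mid x_1)$, where $b$ is a tagged value of variable 2. By Lemma 3a,
$$Q[23](x_1,b,y)=\sum_aL(b,a)\,\kappa(y\mid a)$$
for a probability distribution $L$ on pairs $(b,a)$ that does not depend on $\kappa$.

Choose $y\in\{\pm1\}$ and $\kappa(y\mid a)=\frac12\big(1+\frac12y\,t(a)\big)$. Since variable 2 is inert, we may erase everything about it except the tag. Variable 1 is then an independent fair coin, that is, a split constant. By Lemma 2, setting it leaves the expectation of $ty$ at $1/2$. Hence $\sum L(b,a)t(b)t(a)=1$, so the tags of $b$ and $a$ agree with $L$-probability one.

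Now $L$ is invariant under flipping the tag at a single untagged value of variable 2. If $L$ charged a pair whose untagged values differ, such a flip would give a charged pair with different tags. So the untagged values agree too.

For $\kappa$ depending only on the untagged value $x_2$, (P2) now gives
$$Q[3](y)=\sum_{x_2}m(x_2\mid x_1)\,\kappa(y\mid x_2).$$
This holds for each $x_1$, and for suitable $\kappa$ it depends on $x_1$. That contradicts $1\leftrightarrow3$.

*Acyclicity.* All chords of a shortest directed cycle are links. If the cycle had length at least five, its first variable would be linked to the third and the fourth, contradicting transitivity. By (H), we are left with the cycle $1\to\dots\to n\to1$ for $n\in\{3,4\}$. Read indices modulo $n$, and put $k_i=Q[i]$.

By (P1), $k_i=Q[\{i,i+1\}]/k_{i+1}$. By Axiom 3, $k_i(x)$ is therefore unchanged by recodings of $i+1$ that do not merge $x_{i+1}$. By (P2), it does not depend on $x_{i+1}$. So Lemma 3b lets us replace variable $i+1$ by an independent fair coin, and Lemma 2 lets us make it constant. Then (H) gives, at every law,
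$$k_i=\mu(x_i\mid x_{i-1})\quad(n=3),\qquad k_i=\sum_{x_{i-2}}\mu(x_{i-2})\,\mu(x_i\mid x_{i-2},x_{i-1})\quad(n=4).\tag{7}$$

Let $\mu$ be the binary Markov chain in which $x_1$ is a fair coin and each of $x_2,\dots,x_n$ copies its predecessor, with error probability $\delta<1/2$. Let $\mu'$ be the DM's prediction when variable 1 is set by a fair coin, and let $k_i'=Q_{\mu'}[i]$. By (1), $k_1'=1/2$ and $k_2'=k_2$.

If $n=3$, then $\mu'=\frac12k_2k_3=\mu$. So (7) gives $k_1'=\mu(x_1\mid x_3)\ne1/2$, a contradiction.

If $n=4$, then (7) shows that $k_3$ and $k_4$ are the transition probabilities of the chain. As $\delta\to0$, the probability that $k_2$ gives to $x_2=x_1$ tends to $\frac12\cdot1+\frac12\cdot\frac23=\frac56$. By (P1) and (P2), $\mu'=\frac12Q[24]\,k_3$, and $Q[24]$ has marginals $k_2$ and $k_4$. So $\mu'$ converges to the distribution in which $x_1$ is a fair coin, $x_2=x_3=x_4$, and $x_2=x_1$ with probability $5/6$. Applying (7) at $\mu'$ gives $k_2'\to1/2$. This contradicts $k_2'=k_2$. ∎

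**Lemma 7.** *Formula (4) holds at every law, for every order compatible with $G$.*

*Proof.* Number the variables along the order, and mark the beliefs given by (4) with a superscript $G$.

If $N$ is a single class, every variable is inert by Lemma 5. Collapsing $j$ by (2) gives $Q[N\setminus j](x)=\mu(x_{-j})$, and (P2) gives the rest of (4). So assume that the class $C$ of variable $n$ is not all of $N$.

*Step 1: reduction to one matrix.* Put $D=C\setminus n$. Write a law as $\mu(x,y)=m(x)\kappa(y\mid x)$, where $y$ is variable $n$ and $x$ lists the others. Variable $n$ is inert, so (2) applies to all of its recodings. Collapsing it and using (H) gives
$$Q_\mu[S]=\sum_yQ_\mu[S\cup n]=Q_m^G[S]\qquad(n\notin S).$$
By Lemma 3a, there is a stochastic matrix $H^m$ such that
$$Q_\mu[C](x,y)=Q_m^G[D](x)\,\tilde\kappa(y\mid x),\qquad\tilde\kappa(y\mid\cdot)=H^m\kappa(y\mid\cdot).$$
The law $\tilde\mu=m\tilde\kappa$ has $Q_\mu[C]$ as its factor for class $C$. By (P1) and (P2),
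$$\mu_p=\tilde\mu^G_p\quad\text{for every }p\text{ that sets at least one variable.}\tag{8}$$
It remains to show that $\tilde\kappa=\kappa$.

*Step 2: fair coins.* Let $m$ be uniform on $t\in\{\pm1\}^{n-1}$. Take $y\in\{\pm1\}$ and $\kappa=\frac12(1+\frac12yt_i)$. Since $n\geq3$, some variable other than $i$ and $n$ is a split constant. By Lemma 2 and (H), formula (4) holds at this law. Thus $H^m$ fixes each coordinate function $t_i$. A stochastic matrix with this property is the identity. So (4) holds at each of the laws
$$\nu_c(t,y)=2^{-n}(1+c\,y\,t_1\cdots t_{n-1}),\qquad|c|<1.$$

*Step 3: tags.* Now let $m$ be arbitrary. Split each variable $i<n$ with a tag $t_i\in\{\pm1\}$, and let $H$ be the matrix of Step 1 for the split law. Define
$$e_x(x',t)=\mathbb 1\{x'=x\}\,t_1\cdots t_{n-1}.$$
The matrix $H$ commutes with each relabeling that flips $t_i$ at a single value of $X_i$. Up to scale, $e_x$ is the only function that changes sign under each of the flips at $x_1,\dots,x_{n-1}$. Hence $He_x=\theta(x)e_x$ for some number $\theta(x)$. Since $H$ is stochastic, $\theta(x)\le1$.

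For a function $\eta$ with $|\eta|<1$, define the law
$$\mu^\eta(x,t,y)=m(x)\,\nu_{\eta(x)}(t,y).$$
The law associated with it in (8) is $\mu^{\theta\eta}$.

*Step 4: $\theta\ge0$.* Take $\eta=1/2$ and a variable $i\notin C$. With probability $\epsilon$, set $i$ uniformly on its tagged range. Let $m^*$ be the predicted distribution of $x$ when $\epsilon=1$. By (8), the new law has the same form as $\mu^\eta$, with
$$m'=(1-\epsilon)m+\epsilon m^*,\qquad\eta'=\frac{(1-\epsilon)m+\epsilon m^*\theta}{m'}\,\eta.$$
By (1), neither $Q[C]$ nor $Q[D]$ changes. So $\theta'\eta'=\theta\eta$, where $\theta'$ is the function of Step 3 for $m'$. If $\theta(x)<0$, some $\epsilon\in(0,1)$ makes $\eta'(x)=0$, although $\theta(x)\eta(x)\ne0$. This is impossible.

*Step 5: erasing everything but the tags.* We claim that
$$\theta\eta\equiv c\quad\Longrightarrow\quad\sum_xm(x)\eta(x)=c.\tag{9}$$
For $0\le k\le n-1$, let $\mu^{(k)}$ be $\mu^\eta$ with $x_{k+1},\dots,x_{n-1}$ erased and all tags kept. Let $m^{(k)}$ be the marginal of $m$ on $x_1,\dots,x_k$. We show by downward induction on $k$ that
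$$\mu^{(k)}_p=(m^{(k)}\otimes\nu_c)^G_p\quad\text{whenever }p\text{ sets at least one variable.}\tag{10}$$

For $k=n-1$ this is (8). Suppose it holds for some $k\geq1$. At $m^{(k)}\otimes\nu_c$, formula (4) is the product of the formula for $m^{(k)}$ and the formula for $\nu_c$. The variables after $k$ are constant under $m^{(k)}$, so setting $k$ leaves the others with their marginal there. Hence values of variable $k$ with the same tag are equivalent for the beliefs (4) at $m^{(k)}\otimes\nu_c$. By (10), they are also equivalent for the DM at $\mu^{(k)}$. Apply (2) to both sides, using Lemma 1 on the right. This gives (10) for $k-1$.

Now $\mu^{(0)}=\nu_{\bar\eta}$, where $\bar\eta=\sum_xm(x)\eta(x)$. Take the policy that leaves exactly $C$ free. By Step 2 and (10),
$$2^{-|C|}(1+\bar\eta\,y\,t_1\cdots t_{n-1})=2^{-|C|}(1+c\,y\,t_1\cdots t_{n-1}).$$
This proves (9).

*Step 6: conclusion.* If $\theta(x)=0$ for some $x$, then $\eta=\frac12\mathbb 1_x$ contradicts (9) with $c=0$. So $0<\theta\le1$. Taking $\eta=c/\theta$ with $c>0$ small, (9) gives
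$$\sum_x\frac{m(x)}{\theta(x)}=1.$$
Hence $\theta\equiv1$.

Since $He_x=e_x$, each row $(x,t)$ of $H$ is concentrated on states with the same $x$. Thus $H\kappa=\kappa$ whenever $\kappa$ ignores the tags. By (8), formula (4) holds at the split version of any law $m\kappa$. By Lemma 2 it holds at $m\kappa$. ∎

*Proof of Theorem 1.* Lemma 1 shows that ii implies i. The converse is trivial for $n=1$, is Lemma 4 for $n=2$, and follows for larger $n$ from Lemmas 6 and 7 by induction. It holds with the DM's causal graph and any compatible order.

For uniqueness, consider a correlated law at which only $i$ and $j$ are nonconstant. By (4), $i$ causes $j$ at such a law exactly when the representing diagram contains $i\to j$. As noted at the start of Section A.4, such laws witness every arrow of the causal graph. So the two graphs coincide. ∎

### A.5 Proof of Theorem 2

*Part i.* Consider the laws
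$$\gamma_\rho(z,z')=\frac{\rho}{M}\mathbb 1\{z=z'\}+\frac{1-\rho}{M^2}\quad\text{on }\{1,\dots,M\}^2,\qquad M\geq2.$$
By Assumption 1(iv), at such a law $Q[2]=M\gamma_\alpha$ and $Q[1]=M\gamma_\beta$ for some numbers $\alpha,\beta$.

Set variables 1 and 2 uniformly, with probabilities $\epsilon_1$ and $\epsilon_2$. The result is $\gamma_{\rho'}$, where $\rho'$ is a polynomial in $(\epsilon_1,\epsilon_2)$. By (1), the two numbers at the new law are $(1-\epsilon_2)\alpha$ and $(1-\epsilon_1)\beta$. If $\alpha\beta\ne0$, then $\rho'$ determines $(\epsilon_1,\epsilon_2)$. But no continuous map from a square to a line is injective. So one of the two variables is inert at $\gamma_\rho$.

Take $M=k!$ and $\rho=1-1/k$. One variable, say 2, is inert for infinitely many $k$. Let $\mu(x,y)=m(x)\kappa(y\mid x)$ be any law with rational probabilities. Choose such a $k$ large enough for two things to hold. Some map $\varphi:\{1,\dots,M\}\to X_1$ sends the uniform distribution to $m$, and
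$$\kappa'(y\mid x)=\frac{\kappa(y\mid x)-(1-\rho)\mu(y)}{\rho}>0.$$

Split variable 2 of $\gamma_\rho$, using a number of tags that is a common denominator of $\kappa'$. Recode it so that, for each $z'$, a fraction $\kappa'(y\mid\varphi(z'))$ of the tags goes to $y$. By Lemma 2 and (2), variable 2 stays inert. The conditional distribution of $y$ given $z$ is now $\kappa(y\mid\varphi(z))$.

Values $z$ with the same image under $\varphi$ can be exchanged without changing the law, so they are equivalent. Merging them yields $\mu$. Thus variable 2 is inert at every rational law, and by continuity at every law.

Axiom 3 for variable 2 now follows from Axiom 2. Collapsing variable 2 gives $Q[1](x)=\mu(x_1)$, which gives Axiom 3 for variable 1. Lemma 4 applies.

*Part ii.* Repeat the induction of Section A.4, with part i in place of Lemma 4. The graph is a full diagram with singleton classes by hypothesis, so Lemma 6 is not needed. In Lemma 5, only the case of more than one class occurs, and that case does not use Axiom 3. Lemma 7 uses only (H), Lemmas 1–3 and 5, and Axioms 1 and 2. It gives (4), which here is (5). ∎
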